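Claude

*Autonomous unpublished manuscript*

Research Note

# Substitute bids that need exponentially large b-matching gadgets

**Abstract**

A bid in a combinatorial auction can be handled by b-matching when it is encoded by a gadget, that is, a weighted graph attached to the goods. We ask whether a bid that has a gadget always has a small one, and show that it does not. For infinitely many $k$ there is a gross substitutes bid on $k$ goods, with integer values below $2^k$, that has a bipartite gadget, while every gadget that encodes it exactly has $2^{\Omega(k)}$ nodes. The bound also applies to non-bipartite gadgets with real weights. The same construction gives exponential lower bounds for exact representations of endowed assignment valuations and valuated gammoids. It also gives them for exact mimicking networks for weighted bipartite matching and for minimum-cost flow with integer capacities and unit terminals. Thus the polynomial bound of Kratsch and Wahlström for gammoids has no weighted analogue, even with a polynomial dependence on the bit length of the weights.

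*Keywords:* Combinatorial auctions; b-matching; Gross substitutes; Mimicking networks

## 1. Introduction

Winner determination in combinatorial auctions is NP-hard, and much effort has gone into finding bids for which it is tractable. Tennenholtz [12] showed that b-matching supplies many such bids. Each bid is replaced by a few auxiliary nodes, joined to the goods by edges whose weights reproduce the offer for every bundle. For example, a buyer who wants at most two of three advertising slots is represented by one node of capacity two. We call such a graph a gadget. One b-matching computation on the union of the gadgets solves the auction.

The gadgets in [12] have at most $k+1$ auxiliary nodes for a bid on $k$ goods. Larger gadgets express more bids, so it is natural to ask how many auxiliary nodes can ever be needed. *If a bid has a gadget, does it have one whose size is polynomial in the number of goods and the bit length of the offers?* We show that the answer is negative, already for substitute goods.

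Earlier work on the size of such representations is of two kinds. The first gives positive results. Bipartite matching gadgets with all goods on one side encode the endowed assignment valuations of Hatfield and Milgrom [5], a proper subclass of the gross substitutes valuations [11]. Their unweighted counterparts are gammoids. Kratsch and Wahlström [8] proved that a gammoid on $k$ elements can be represented with $O(k^3)$ nodes, and Wahlström [14] proved an analogue for Mader path packings. With weights but no endowment, $O(k^2)$ nodes suffice. Husić, Loho, Smith and Végh [6] use a bound of this type, and observe that their argument does not cover endowments, whose size is not controlled. Eppstein and Vazirani [4] construct weighted matching-mimicking networks for three terminals and ask about more terminals.

The second kind gives lower bounds for other network functions. Terminal cuts can require exponential size when terminals have large capacities [7,10], and multicommodity flows can require unbounded size [9]. These results do not apply here, since we have a single commodity and terminals of capacity one. Without weights, this is exactly the setting in which [8] gives a polynomial bound.

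Section 2 contains preliminaries, and Section 3 states the main theorem. Section 4 shows that a gadget must reproduce certain properties of a system of paths. Sections 5 and 6 construct a system in which these properties force exponentially many intersections. Section 7 draws consequences for matchings and flows.

## 2. Preliminaries

Let $T$ be a set of $k$ goods. A *bid* is a function $v:2^T\to\mathbb R$ with $v(\emptyset)=0$. A bundle $S$ is *demanded* at given item prices if it maximizes $v(S)$ minus the price of $S$. Graphs are simple and have real edge weights $w$.

**Definition 1.** A *gadget* is a weighted graph whose nodes are the goods and some auxiliary nodes. Goods have degree bounds $(0,1)$, and each auxiliary node has bounds $(0,b)$ or $(b,b)$ for an integer $b$ of its own. Let $\mu(S)$ be the maximum weight of an edge set that obeys the bounds and touches no good outside $S$. We require that such a set exist for $S=\emptyset$. The gadget *encodes* the bid $\mu(S)-\mu(\emptyset)$.

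Suppose that the graph is bipartite, all bounds are $(0,1)$, and all goods lie on one side. Then the bid is an *endowed assignment bid*, and the auxiliary nodes on the side of the goods are its *endowment*. Such bids satisfy gross substitutes [5].

For a weighted graph $H$ containing $T$, call a matching *admissible* if it covers all nodes outside $T$. Let $\Phi_H(S)$ be the maximum weight of an admissible matching whose set of covered goods is exactly $S$, or $-\infty$ if there is none.

**Lemma 1.** *If a gadget with $n$ nodes encodes $v$, then there are a graph $H$ with $O(n^2)$ nodes and a constant $c$ such that $\Phi_H(S)=v(S)+c$ for even $|S|$, and $\Phi_H(S)=-\infty$ for odd $|S|$.*

**Proof.** We use Tutte's reduction [13]. Replace each auxiliary node $u$ by $\min(b,\deg u)$ copies, and regard a good as its own copy. Replace each edge $uu'$ by two new nodes joined by an edge of weight $0$. Join the first to all copies of $u$ with weight $w(uu')$, and the second to all copies of $u'$ with weight $0$.

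The feasible edge sets correspond to the matchings that cover all new nodes and all copies of $(b,b)$-nodes. Enforce this by adding a large constant to each edge for each of its ends that must be covered. Next, make the number of auxiliary nodes even by adding an isolated node if necessary. Finally, raise negative weights to $0$ and insert all missing edges with weight $0$. For even $|S|$, any matching on $S$ and the auxiliary nodes now extends to a perfect matching of these nodes. □

We also need Edmonds' description of the matching polytope [3]. Suppose that every good has degree at most one. Then the inequality of an odd set containing a good follows from degree inequalities and those of smaller odd sets. Linear programming duality therefore gives the following.

For any weights $w'$ there are numbers $y_u$, non-negative on goods, and $z_B\ge0$, indexed by odd sets $B$ of at least three auxiliary nodes, such that
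$$s(uv)=y_u+y_v+\sum_{B\ni u,v}z_B-w'(uv)\ge0$$
on all edges. Moreover, every admissible matching $N$ falls short of the best admissible matching by exactly
$$\operatorname{loss}(N)=\sum_{uv\in N}s(uv)+\sum_{g\in T\text{ uncovered}}y_g+\sum_B z_B\,\frac{|N\cap\partial B|-1}{2},\tag{1}$$
where $\partial B$ is the set of edges with one end in $B$.

## 3. Bids without small gadgets

Our lower bound needs less than exact encoding.

**Definition 2.** A weighted graph $H$ *fits* $v$ at bundles $S_0,S_1,S_2$ if, for some constant $c$, we have $\Phi_H(S)\le v(S)+c$ for all $S$, with equality at these three bundles.

**Theorem 1.** *Let $L\ge1$ and $k=1920L+640$. There are an endowed assignment bid $v$ on $k$ goods, with integer values in $[0,2^k)$, and three bundles of size $k/2$, such that every graph that fits $v$ at these bundles has at least $2560(2^L-1)-k$ nodes. In particular, every gadget that encodes $v$ has $2^{\Omega(k)}$ nodes.*

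The last sentence follows from Lemma 1, because $k/2$ is even. The rest is proved in Sections 4–6. We have not optimized the constants.

### 3.1. The idea of the proof

The bid is built from paths that run forward in time, called rails, and paths that run backward, called ties. Directed shortest paths can meet many times when they run in opposite orders, as is familiar from distance preservers (see [2]). The difficulty is to force these meetings in a graph that need not resemble the original one.

Item prices give a dual solution, which we view as a height at every node. A rail loses height at rate at most one, except where it shares an arc with certain selected ties. Suppose that two known meetings delimit a window in which the rail loses too much height. Then the window must contain a further meeting. Each selected tie can absorb only a fixed total loss, and when that total is exhausted the times of the new meetings are determined exactly.

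One new meeting per window would give no growth. We force four, by letting other rails exhaust three of the ties so that only the fourth is available. The ties then force windows on new rails at twice the frequency. Each doubling uses a constant number of goods.

## 4. Weaves and their bids

**Definition 3.** A *weave* is a digraph that is a union of directed paths, called *lanes*, together with a real *time* $\tau$ at each node. Each lane is a *rail* or a *tie*, and lanes of the same kind are node-disjoint. Time is non-decreasing along rails and non-increasing along ties. The source and sink of a lane are *terminals*, and lie on no other lane. The *duration* of an arc $uv$ is $|\tau(v)-\tau(u)|$.

An arc shared by a rail and a tie has duration zero.

**Definition 4.** Let $A$ be a set of ties. A *tie height for $A$* is a function $\ell$ on the nodes whose *drop* $\ell(u)-\ell(v)$ on each arc $uv$ is

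- (H1) at least $0$, if the arc lies on a tie in $A$;
- (H2) at most $0$, if it lies on another tie;
- (H3) at most its duration, if it lies on no tie.

A *rail height* is defined by exchanging the roles of rails and ties.

A weave $D'$ *$R$-imitates* $D$ if they have the same terminals, joined in the same pairs by lanes of the same kinds, and the following two conditions hold. The terminals have the same times. Every height of $D$ with $|\ell|\le R$ agrees on the terminals with a height of $D'$ of the same kind and for the same set $A$.

Call a weave *alternating* if its times are integers and it has two further properties. Each lane alternates between *long* arcs, of positive duration, and *short* arcs, of duration zero, beginning with a long arc and ending with a short one. The short arcs form a matching.

Let $D$ be alternating, with $|\tau|\le R$, and let $\Gamma$ be the total duration of its lanes. Fix an integer $\Lambda>\max(4\Gamma,6R)$. Let $G$ be the underlying graph of $D$, where an edge has weight $\Lambda$ minus its duration. The goods are the terminals, and all bounds are $(0,1)$. The tails of the short arcs form one side of a bipartition, so $G$ encodes an endowed assignment bid $v$.

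For a set $A$ of lanes of one kind, let $S_A$ consist of the sources of the lanes in $A$ and the sinks of all other lanes. Let $S_0,S_1,S_2$ be the bundles obtained from no lanes, all rails, and all ties.

**Theorem 2.** *If $H$ fits $v$ at $S_0,S_1,S_2$, then some weave with at most $|V(H)|+2k$ nodes $R$-imitates $D$.*

**Proof.** Given arc costs, call $\pi$ an *$A$-potential* if $\pi(v)-\pi(u)$ is at least the cost of $uv$ on arcs of lanes in $A$, and at most that cost on all other arcs. In $D$, the cost of an arc is its duration.

*Step 1: potentials give prices.* Let $\pi$ be an $A$-potential of $D$ with $|\pi|\le\Lambda/2$. Assign the value $\Lambda/2-\pi$ to the tails of short arcs and $\Lambda/2+\pi$ to the other nodes. Use these non-negative values as the prices of the goods.

Let $M_A$ consist of the long arcs on $A$ and the short arcs not on $A$. This matching covers exactly $S_A$ and all auxiliary nodes. Define the *surplus* of an edge as its weight minus the values of its ends. It is non-negative on $M_A$ and non-positive elsewhere.

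The *utility* of a matching is its weight minus the prices of the goods it covers. This equals its total surplus plus the values of the auxiliary nodes it covers. Hence $M_A$ maximizes utility and $S_A$ is demanded. It also follows that
$$v(S_A)=v(S_0)-(\text{total duration of }A).\tag{2}$$

The function $\tau$ is an $A$-potential for every set $A$ of rails. For this potential all node values are positive, long arcs of ties have negative surplus, and all other edges have surplus zero. A best matching for a demanded bundle therefore covers that bundle and all auxiliary nodes, and uses no long arc of a tie. On each rail it must use all the long arcs or all the short arcs. So the demanded bundles are exactly the $S_A$ with $A$ a set of rails. The same holds for $-\tau$ and ties.

*Step 2: shrinking odd sets.* In $H$, turn each good $g$ into an auxiliary node $g''$ and attach a path $g''g'g$ with weights zero. This adds $2k$ nodes and preserves $\Phi_H$. Now replace $H$ by a graph with the fewest nodes among those that fit $v$ at the three bundles and in which goods have degree at most one. Let $N_j$ attain $\Phi_H(S_j)$, for $j=0,1,2$.

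No odd set $B$ of at least three auxiliary nodes satisfies $|N_j\cap\partial B|=1$ for all three $j$. Otherwise, shrink $B$ to a node. Add to each edge entering $B$ at $u$ the maximum weight of a perfect matching of $B-u$, deleting the edge if there is none, and keep the heaviest of any parallel edges. This raises no value of $\Phi_H$ and preserves its values at the three bundles, contradicting minimality.

*Step 3: finding the lanes.* Since $\Phi_H\le v+c$, an admissible matching of weight $v(S)+c$ covering a demanded bundle $S$ has maximum utility among admissible matchings. When such a matching exists, all admissible matchings of maximum utility have this form.

At the prices given by $\tau$, both $N_0$ and $N_1$ have maximum utility. Exchanging any set of components of $N_0\triangle N_1$ between them preserves their total utility, so both resulting matchings are optimal. By Step 1, each path component therefore joins the source and sink of one rail. These paths are the rails of $D'$. The ties are obtained from $N_0\triangle N_2$ in the same way.

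Let $N_A$ be obtained from $N_0$ by switching along the lanes in $A$. The argument also shows that $N_A$ has weight $v(S_A)+c$.

*Step 4: the union of the lanes is bipartite.* Give all goods the same price $q\in\{0,\Lambda\}$, and let $w'$ be the weights after subtracting these prices. Constant functions are $\emptyset$-potentials of $D$, so $N_0$ is optimal. The three bundles have equal size, so (2) gives
$$\operatorname{loss}(N_1)+\operatorname{loss}(N_2)=\Gamma.$$
By (1) and Step 2, $\sum_Bz_B\le\Gamma$.

Put $Y_q(u)=y_u+\frac12\sum_{B\ni u}z_B$. Then
$$Y_q(u)+Y_q(v)-w'(uv)=s(uv)+\tfrac12\sum_{B:\,uv\in\partial B}z_B\ge0.$$
By (1), these quantities sum to at most $\operatorname{loss}(N_j)+\Gamma/2$ over $N_j$, and hence to at most $2\Gamma$ over any lane. Also, $Y_q=0$ at every source, since $N_0$ leaves sources uncovered.

Take alternating sums along a lane. At an auxiliary node at distance $j$ from the source, we get
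$$\bigl|Y_0-Y_\Lambda-(-1)^{j-1}\Lambda\bigr|\le4\Gamma<\Lambda .$$
Thus the parity of $j$ depends only on the node. Call the node odd or even accordingly; terminals are even. Direct edges of $N_0$ from odd to even nodes, and the other lane edges from even to odd nodes. Every lane is now a directed path. Their union is the digraph $D'$.

*Step 5: transferring potentials.* In $D'$, give an arc cost $w$ if it belongs to $N_0$, and cost $-w$ otherwise. By (2), the cost of a lane equals its duration in $D$.

Let $\pi$ be an $A$-potential of $D$ with $|\pi|\le\Lambda/2$. Reverse the arcs of $A$ in $D'$ and negate their costs. Every directed cycle, and every directed path between goods, is now $N_A$-alternating. Switching along it gives an admissible matching.

The matching $N_A$ is optimal at the prices $\Lambda/2+\pi$. Hence cycles have non-negative cost, and a path from $g$ to $g'$ costs at least $\pi(g')-\pi(g)$. These are the conditions for solvability of difference constraints with prescribed terminal values. So $D'$ has an $A$-potential that agrees with $\pi$ on the terminals.

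*Step 6: times and heights.* Transfer the $\emptyset$-potentials $\tau$ and $-\tau$ to $\emptyset$-potentials $\pi_1$ and $\pi_2$ of $D'$. Summing along lanes shows that the inequalities for $\pi_1$ are equalities on rails, and those for $\pi_2$ are equalities on ties. Therefore the time $(\pi_1-\pi_2)/2$ makes $D'$ a weave with the correct terminal times.

Comparing the conditions arc by arc, $\ell$ is a tie height for $A$ exactly when $\pi_2-2\ell$ is an $A$-potential. It is a rail height for $A$ exactly when $\pi_1-2\ell$ is an $A$-potential. Both statements also hold in $D$, with $\pi_1=\tau$ and $\pi_2=-\tau$. If $|\ell|\le R$, the corresponding potential of $D$ is bounded by $3R<\Lambda/2$, so Step 5 transfers it. □

## 5. A weave with many meetings

Fix a 4-regular bipartite graph $Q$ of girth $8$ with $40$ vertices on each side [1]. Call the vertices on its two sides *rows* and *columns*. By König's theorem, its $160$ edges have a proper coloring with colors $1,2,3,4$.

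For each level $i=0,\dots,L$, take four copies $Q_{i,1},\dots,Q_{i,4}$. Each vertex of these copies is a rail of level $i$. For $i<L$, each edge is a tie of level $i$. There are $960L+320$ lanes, and hence $k$ terminals.

Put
$$n_i=2^i,\qquad \delta_i=100^{2L+1-i},\qquad p_i=2^{L-i}\,100^{2L+3}-2 .$$
We will use
$$p_i=2p_{i+1}+2,\qquad \delta_i=100\,\delta_{i+1},\qquad \delta_L\ge1000\,n_L,\qquad p_L\ge1000\,\delta_0 .$$
Let $t_{i,h}=\frac12(p_1+\dots+p_i)+hp_i$. For $0\le h<2n_i$, *window* $h$ of level $i$ is the interval $[t_{i,h},\,t_{i,h}+5\delta_i]$. Every row of level $i$ owns the even windows, and every column owns the odd ones.

A *meeting* is a short arc shared by a rail and a tie. There are two types.

(1) A tie $e$ of level $i$ and color $a$ meets its two ends in $Q$ alternately. For $0\le h<2n_i$, it meets the end that owns window $h$ at time
$$m_{e,h}=t_{i,h}+a\delta_i-h .$$

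(2) Assign the ties of $Q_{i,1}$ bijectively to the $160$ rows of level $i+1$ as their *openers*, and those of $Q_{i,2}$ as their *closers*. Use $Q_{i,3}$ and $Q_{i,4}$ in the same way for the columns. A rail meets its opener at the start of each of its windows, and its closer at the end.

Write $Z(e)$ for the rail to which $e$ is assigned in (2). The two meet at the times
$$t_{i,h}+\psi-2h\qquad(0\le h<2n_i),$$
where $\psi$ depends only on the copy containing $e$. It equals $p_{i+1}/2$ for rows and $3p_{i+1}/2$ for columns, with $5\delta_{i+1}$ added for closers.

The source of $e$ has time $m_{e,2n_i}$, given by the formula in (1), and its sink has time $0$. A rail of level $0$ runs from the start to the end of its only window, and its terminals serve as its opener and closer. All other rails run from time $0$ to time $3p_0$.

Each lane passes through its meetings in time order, forward for rails and backward for ties, using long arcs between them. It ends with a private short arc into its sink. This defines an alternating weave $D$ with all times in $[0,3p_0]$. We take $R=3p_0$.

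Two estimates will be needed. On a rail of level $i$, long arcs inside a window have duration at least $\delta_i/2$, and arcs between windows have duration at least $p_i$. On a tie $e$ of level $i$ and color $a$, the passage from time $m_{e,h+1}$ to time $m_{e,h}$ contains one meeting with $Z(e)$. The long arcs before and after that meeting have durations
$$p_i-1+a\delta_i-\psi+h\qquad\text{and}\qquad \psi-a\delta_i-h .\tag{3}$$
Both lie between $0.24p_i$ and $0.76p_i$.

Each tie of level $i$ has $4n_i$ meetings, so $D$ has $2560(2^L-1)$ meetings.

## 6. Forcing the meetings

**Theorem 3.** *Let $D'$ be a weave that $R$-imitates $D$. If two lanes meet at time $t$ in $D$, then they share a node of time $t$ in $D'$.*

We use two lemmas. The first locates meetings in any weave.

**Lemma 2.** *Let $\ell$ be a height for $A$, and let $P\in A$ have total drop $2n$. Let $J_1,\dots,J_n$ be subpaths of a lane of the other kind, with disjoint time intervals, listed in the direction of time in which $P$ runs. Suppose that the total drop on each $J_s$ is its duration plus $2$, and that no other lane of $A$ has positive drop on an arc of any $J_s$.*

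*Let $\lambda$ and $\lambda_s$ be the heights at the first nodes of $P$ and $J_s$. Then $P$ contains a node of $J_s$ at elapsed time $\lambda_s-\lambda+2(s-1)$ from the start of $J_s$.*

**Proof.** Call an arc of $J_s$ *steep* if it lies on $P$ and has positive drop. Steep arcs have duration zero, and every other arc of $J_s$ drops by at most its duration. So the steep arcs of $J_s$ drop by at least $2$ in total. Since $P$ has no negative drop, this total is exactly $2$ for every $s$, and $P$ drops nowhere else.

The lane $P$ visits the subpaths in order. Hence the ends of the steep arcs of $J_s$ have heights in $[\lambda-2s,\lambda-2s+2]$. Let $x\le x'$ be the elapsed times at the first and last steep arcs of $J_s$. The parts of $J_s$ before the first and after the last give
$$\lambda_s-x\le\lambda-2s+2,\qquad \lambda_s-2-x'\ge\lambda-2s .$$
Thus $x'\le\lambda_s-\lambda+2(s-1)\le x$, and equality holds. □

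The second lemma constructs tie heights in $D$. When specifying a height, we give the source and the last short arc of a lane the value of the nearest meeting node on that lane, unless another value is stated.

**Lemma 3.** *Let $i<L$. Let $C$ consist of a rail of $Q_{i,r}$ and some of its neighbors, and let $F$ be the set of ties of $Q_{i,r}$ incident with $C$. Suppose values in $[-6\delta_i,6\delta_i]$ are given on the ties of $F$, together with a constant in this range on each opener and closer of a rail in $C$. Suppose also that (H1) and (H2) hold on $F$ for some $A\subseteq F$, and that (H3) holds inside the windows of $C$.*

*Then these values extend to a tie height for $A$, bounded by $10\delta_i$, in which each other tie of $Q_{i,r}$ has the constant value $10\delta_i$ or $-10\delta_i$.*

**Proof.** Call these two values *high* and *low*. A *chain* is a sequence of at least two ties of $Q_{i,r}$ that starts in $F$, has increasing colors, and in which consecutive ties share a rail outside $C$.

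No chain ends in $F$. If one did, its first and last ties would be distinct edges leaving $C$. Their outer ends would be joined outside $C$ by a path of length at most two, since there are only four colors. Their inner ends are joined inside $C$ by a path of length at most two. This would give a cycle of length at most six in $Q$.

Give the remaining ties constant values as follows.

- A tie of $Q_{i,r}$ outside $F$ is high if it ends a chain, and low otherwise.
- For rails of level $i$ outside $C$, openers are low and closers are high.
- Ties of level less than $i-1$ have value $0$.
- Ties in the other copies of level $i$, and ties of greater level, are high if $r$ is odd and low if $r$ is even.

Only (H3) on long arcs of rails remains to be checked. Every drop is at most $20\delta_i$. This settles the rails of level less than $i$, and all arcs between windows.

In every remaining window outside $C$, the values never decrease. For rails of $Q_{i,r}$, this holds because a tie that follows a tie of $F$ or a high tie is itself high. For the other rails of level $i$ it is immediate. At level $i+1$ it holds because $Q_{i,r}$ supplies openers when $r$ is odd and closers when $r$ is even. At greater levels the values are constant. □

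**Proof of Theorem 3.** We show by induction on $i$ that, in $D'$, every rail of level $i$ meets its opener and closer at the start and end of each of its windows. For $i=0$ this says that the terminal times are correct.

Assume it for some $i<L$, and write $n,\delta,p$ for $n_i,\delta_i,p_i$. Choose such meeting nodes for each window. We refer to the subpath between them as the window in $D'$.

We repeatedly use one consequence of (H2). If a tie outside $A$ has a constant value in a tie height of $D$, then it has that same constant value in the corresponding height of $D'$. The same holds for rails in a rail height.

*Step 1: in $D'$, a window of a rail $X$ of $Q_{i,r}$ avoids all ties of $Q_{i,r}$ not incident with $X$.*

Apply Lemma 3 with $C=\{X\}$, $A=\emptyset$, and all given values zero, and transfer the height to $D'$. A window of $X$ has height $0$ at both ends and duration $5\delta$. None of its arcs drops by more than its duration, so all its heights lie in $[-5\delta,5\delta]$. The ties in question have heights $\pm10\delta$.

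*Step 2: the meetings of type (1) at level $i$ occur in $D'$.*

Fix a tie $e$ and one of its ends $X$. Let $X_1,X_2,X_3$ be the neighbors of $X$ along its other three ties. Take $C=\{X,X_1,X_2,X_3\}$ and $A=F$. The *home* of $e$ is $X$. Each of the other twelve ties of $F$ has as its home the rail $X_j$ with which it is incident.

We first construct a height in $D$. Give each $f\in F$ an offset $\kappa_f$, as follows. Put $\kappa_e=0$. Another tie at $X$ has offset $1$ if its color is smaller than that of $e$, and $-1$ otherwise. At each $X_j$, extend the one prescribed offset so that the offsets decrease by $2$ from each color to the next. Then $|\kappa_f|\le7$.

A tie $f\in F$ of color $a$ keeps its height except at its meetings with its home. At such a meeting in window $h$, it drops
$$\text{from}\quad \kappa_f-a\delta+h+1\quad\text{to}\quad \kappa_f-a\delta+h-1 .$$
This is consistent, since $f$ visits windows $h,h-2,\dots$ of its home in that order. Its total drop is $2n$.

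Consider the quantity $\ell+\tau-t_{i,h}$ at the meeting of $f$ in window $h$. It falls from $\kappa_f+1$ to $\kappa_f-1$ if the meeting is with the home of $f$, and equals $\kappa_f$ otherwise. Give the opener and closer of $X$ the heights $1$ and $-1-5\delta$. Give those of $X_j$ the heights $\kappa+1$ and $\kappa-7-5\delta$, where $\kappa$ is the offset of its tie of color $1$.

Now $\ell+\tau$ is constant on every long arc inside a window of $C$, so Lemma 3 applies. The total drop on a window exceeds its duration by $2$ on $X$, and by $8$ on each $X_j$.

Transfer this height to $D'$, where the same totals hold. By Step 1, the excess drop in a window of $X_j$ can occur only on its four incident ties. The $n$ windows require a drop of $8n$, which is the entire drop of these four ties. They therefore drop nowhere outside $X_j$, and in particular nowhere on $X$.

Thus $e$ is the only tie of $A$ that can have positive drop on $X$. Lemma 2 applies to $e$ and the windows of $X$, both in $D$ and in $D'$, with the same numbers. So $e$ meets $X$ in $D'$ at the same times as in $D$.

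*Step 3: the meetings of type (2) on ties of level $i$ occur in $D'$.*

Fix a tie $e$ of level $i$ and color $a$, and a parity $\rho$. Let $X^-$ be the end of $e$ that owns the windows $h\equiv\rho\pmod 2$, and let $X^+$ be its other end. We define a rail height in $D$ for $A=\{Z(e)\}$.

The rail $Z(e)$ keeps its height except at its meetings with $e$ of index $h\equiv\rho$, where it drops from $1-h$ to $-1-h$. Its total drop is $2n$. All other rails have constant heights:

- $\ell(X^+)=p+a\delta-\psi$ and $\ell(X^-)=-1+a\delta-\psi$.
- For a tie $f\ne e$ incident with $X^\pm$ in its copy of $Q$, put $\ell(Z(f))=\ell(X^\pm)/10$.
- If $i>0$, the rails of $Q_{i-1,1}$ and $Q_{i-1,2}$ have half the height of the row among $X^\pm$. Those of $Q_{i-1,3}$ and $Q_{i-1,4}$ have half the height of the column.
- Every other rail has height $0$.

If $\rho$ is odd, the source of $e$ gets the height $\ell(X^+)$ and is treated as one more meeting with $X^+$. Both $\ell(X^+)$ and $-\ell(X^-)$ lie in $[0.24p,0.76p]$. Heights on rails of level $i+1$ have absolute value at most $0.076p$.

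We check (H3) on a long arc between two meetings of a tie of level $j$. Such an arc joins rails of levels $j$ and $j+1$, and has duration at least $0.24p_j$.

- If $j<i$, its drop is at most $0.38p$, while $p_j\ge2p$.
- If $j=i+1$, its drop is at most $0.076p<0.24p_{i+1}$. If $j>i+1$, its drop is zero.
- If $j=i$ and it neither leaves $X^+$ nor enters $X^-$, its drop is at most $0.076p$.
- If it lies on $e$ and leaves $X^+$ or enters $X^-$, its drop equals its duration by (3).
- If it lies on another tie of level $i$ and leaves $X^+$ or enters $X^-$, its drop is $0.9|\ell(X^\pm)|$. By (3), its duration is at least $|\ell(X^\pm)|-4\delta$, which is larger.

So $\ell$ is a rail height bounded by $R$, and we transfer it to $D'$. By Step 2, for each $h\equiv\rho$ the tie $e$ has a subpath from time $m_{e,h+1}$ to time $m_{e,h}$, with end heights $\ell(X^+)$ and $\ell(X^-)$. Its duration is $p-1$ and its drop is $p+1$.

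These $n$ subpaths have disjoint time intervals. Lemma 2 applies to them and $Z(e)$, again with the same numbers in $D$ and $D'$. Taking both parities and all ties of level $i$ gives every meeting of type (2) on these ties. This is the induction statement for $i+1$. □

**Proof of Theorem 1.** For the weave of Section 5 we have $\Gamma\le\frac32kp_0$, so we may take $\Lambda=10kp_0$. Each good adds at most $\Lambda$ to the value of a bundle. Hence the bid $v$ of Section 4 has integer values between $0$ and $10k^2p_0<2^k$.

Suppose $H$ fits $v$ at $S_0,S_1,S_2$. By Theorems 2 and 3, a weave with at most $|V(H)|+2k$ nodes contains a node for every meeting of $D$. Two different meetings have different rails or different times, so these nodes are distinct. None of them is a terminal. Therefore
$$|V(H)|+2k\ge2560(2^L-1)+k. \qquad\square$$

The graph $G$ has $5120(2^L-1)+3k/2$ nodes. So, as $L$ grows, no graph that fits $v$ at the three bundles is smaller than $G$ by more than a factor $2+o(1)$.

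## 7. Endowments, matchings and flows

A graph $H$ is a *weighted matching-mimicking network* for $G$ if $\Phi_H=\Phi_G+c$ for a constant $c$ [4]. For a bipartite graph with all terminals on one side, $\Phi_G$ is a *valuated gammoid* [6].

**Theorem 4.** *For $k=1920L+640$, the following hold.*

*(a) Some endowed assignment bid on $k$ goods, with integer values below $2^k$, requires an endowment of size $2^{\Omega(k)}$.*

*(b) Some bipartite graph with $k$ terminals on one side and integer weights in $[0,2^k)$ has no weighted matching-mimicking network with fewer than $2^{\Omega(k)}$ nodes. In particular, a valuated gammoid on $k$ elements can require a representing graph of this size.*

*(c) Some flow network has unit capacities, integer costs in $[0,2^k)$, and $k$ terminals of degree one, and has the following property. Every network with integer capacities and real costs that has the same minimum cost for all terminal supplies in $\{-1,0,1\}^k$ has $2^{\Omega(k)}$ arcs. Infeasible supplies are given infinite cost.*

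**Proof.** (a) Consider a presentation of $v$ with $m$ endowed items. At each good or endowed item, we may keep only its $k+m$ heaviest edges, since one of them always leads to a node that no other item uses. Deleting isolated auxiliary nodes leaves a gadget with $O((k+m)^2)$ nodes. Apply Theorem 1.

(b) By Step 1 of Theorem 2, the graph $G$ fits $v$ at $S_0,S_1,S_2$. So does every mimicking network for $G$.

(c) Use $D$, with unit capacities and durations as costs. A bundle $S$ prescribes one unit of supply at each source in $S$, and one unit of demand at each sink outside $S$. An integral flow corresponds to the matching formed by its used long arcs and unused short arcs. Thus $\Phi_G(S)$ is a constant minus the minimum cost.

Take an equivalent network with $m$ arcs, and pass to the residual network of an optimal integral circulation. This has no negative cycle, so optimal flows can be taken to consist of at most $k$ paths. We may therefore delete loops and replace each arc by at most $k$ unit arcs.

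Represent a unit arc $a$ by an edge $a^-a^+$ of weight $0$. When $a$ enters the node that $b$ leaves, join $a^+$ to $b^-$ with weight minus the cost of $b$. Join each source in the same way to $b^-$ for every arc $b$ leaving it. For each sink $g$, add a node $g^-$, joined with weight $0$ to $g$ and to $a^+$ for every arc $a$ entering $g$.

Admissible matchings of this graph describe the integral flows with the prescribed supplies. It is therefore a mimicking network for $G$ with $O(km)$ nodes, and (b) applies. □

## 8. Conclusion

A bid can be expressible by b-matching and still have no compact expression of that form. This happens for substitute goods with offers of polynomial bit length, and neither odd cycles nor real weights help. The obstruction comes from the weights, since unweighted gammoids have polynomial representations.

The result concerns the size of exact encodings, and does not say that winner determination for these bids is hard. We have not determined whether every endowed assignment bid has a gadget whose size is bounded by some function of $k$ alone. Theorem 1 shows that any such function is at least exponential.

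## References

[1] C.T. Benson, Minimal regular graphs of girths eight and twelve, Canad. J. Math. 18 (1966) 1091–1094.

[2] G. Bodwin, Linear size distance preservers, in: Proc. SODA, 2017.

[3] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, J. Res. Nat. Bur. Standards 69B (1965) 125–130.

[4] D. Eppstein, V.V. Vazirani, NC algorithms for computing a perfect matching and a maximum flow in one-crossing-minor-free graphs, arXiv:1802.00084.

[5] J.W. Hatfield, P.R. Milgrom, Matching with contracts, Amer. Econom. Rev. 95 (2005) 913–935.

[6] E. Husić, G. Loho, B. Smith, L.A. Végh, On complete classes of valuated matroids, in: Proc. SODA, 2022; arXiv:2107.06961.

[7] A. Khan, P. Raghavendra, P. Tetali, L.A. Végh, On mimicking networks representing minimum terminal cuts, arXiv:1207.6371.

[8] S. Kratsch, M. Wahlström, Representative sets and irrelevant vertices: New tools for kernelization, J. ACM 67 (2020).

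[9] R. Krauthgamer, R. Mosenzon, Exact flow sparsification requires unbounded size, in: Proc. SODA, 2023.

[10] R. Krauthgamer, I. Rika, Mimicking networks and succinct representations of terminal cuts, in: Proc. SODA, 2013; arXiv:1207.6246.

[11] M. Ostrovsky, R. Paes Leme, Gross substitutes and endowed assignment valuations, Theoretical Economics 10 (2015) 853–865.

[12] M. Tennenholtz, Tractable combinatorial auctions and b-matching, Artificial Intelligence 140 (2002) 231–243.

[13] W.T. Tutte, A short proof of the factor theorem for finite graphs, Canad. J. Math. 6 (1954) 347–352.

[14] M. Wahlström, Representative set statements for delta-matroids and the Mader delta-matroid, arXiv:2306.03605.
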